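\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{assumpt}[theo]{Assumption}
\newtheorem{rmk}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Rem}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Reshuffling Makes Learning-rate-free Momentum SGD Diverge:\\ Stability Thresholds in Nonsmooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-rate-free methods such as DoG and its momentum version LFM contain one scaling constant $\rho$, which is meant to need no tuning. Their convergence under reshuffling has been proved only under the assumption that the iterates are bounded. We determine when this assumption can be removed for sums of $N$ convex Lipschitz functions. The answer depends on $\lambda=\rho^2(1+\beta)/(1-\beta)$, where $\beta$ is the momentum parameter. The critical value of $\lambda$ is $1$ for sampling with replacement, lies between $1/(2N-1)$ and $4/N$ for random reshuffling, and is $0$ for the cyclic order. In particular, no universal constant exists under reshuffling, and DoG with its default constant diverges on a sum of five functions, however the epochs are shuffled. Logarithmic taming is not a sufficient remedy. Tamed DoG is nearly optimal with replacement, but under reshuffling its error can reach $\exp(N^{1-o(1)})$ in polynomially many steps. A similar loss holds for every rule in a general class that adapts to the distance to the solution at polylogarithmic cost.
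\end{abstract}

\section{Introduction}

We study the finite-sum problem
\begin{equation}\tag{P}
\min_{x\in\R^n}\ f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad N\ge2,
\end{equation}
with possibly nonsmooth components. Learning-rate-free variants of stochastic gradient descent (SGD) compute their learning rates from their own history \cite{CH,DM,IHC,KMJ}. We consider the distance-based scheme
\begin{equation}\tag{LF}\label{LF}
\left\{\begin{aligned}
&g_k\in\partial f_{i_k}(x_k),\qquad m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta_km_{k+1},\\
&\eta_k=\frac{\rho\,r_k}{\sqrt{G_{k+\iota}}},\qquad r_k=\max\{r_{k-1},\norm{x_k-x_0}\},\qquad G_k=\varepsilon_0+\sum_{j=1}^k\norm{m_j}^2 .
\end{aligned}\right.
\end{equation}
Here $m_0=0$, $\beta\in[0,1)$, $\iota\in\{0,1\}$, and $\rho,r_0,\varepsilon_0>0$. The case $\beta=0$, $\iota=1$ is Distance over Gradients (DoG), due to Ivgi, Hinder and Carmon \cite{IHC}. The case $\iota=0$ is the method LFM of Hu, Xiao, Liu and Toh \cite{HXLT}. The initial radius $r_0$ is as in \cite{IHC}, and the stabilizer $\varepsilon_0$ is as in \cite{HXLT}. Both papers recommend $\rho=1$, and the second recommends $\beta=0.9$. The scheme is free of learning rates only to the extent that one value of $\rho$ serves all problems.

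For convex problems and independent samples, \cite{IHC} proves a nearly optimal rate when the iterates stay close to $x_0$. It also shows that a logarithmically tamed variant, T-DoG, does stay close. For the untamed method it gives an example, whose dimension grows with the horizon, on which the iterates travel far, and it suggests that $\rho=1$ is near the largest stable constant.

In practice the data are shuffled and traversed epoch by epoch. This is the setting of \cite{HXLT}, where \eqref{LF} is shown to approach stationarity on path-differentiable sums with a weak Sard property, for all $\rho$, $\beta$ and all shuffled orders, provided that the iterates are bounded. The stability results in \cite{HXLT,XHT} require a coercive objective and learning rates that are small in a problem-dependent sense. They do not cover \eqref{LF}, whose learning rates grow with the distance travelled.

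Results for prescribed learning rates give little warning of instability. On nonsmooth convex sums, SGD converges in every order \cite{NB}, although shuffling can cost polynomial factors \cite{KLMS}. On smooth convex sums, random reshuffling even dominates sampling with replacement \cite{Liu}.

\paragraph{Motivations}
We ask whether some fixed $\rho>0$ makes \eqref{LF} converge under reshuffling with no assumption on its iterates. Convex Lipschitz sums are the first test. They satisfy all the hypotheses that the convergence theorem of \cite{HXLT} places on the objective, so a failure on them is also a failure in that nonconvex theory.

\paragraph{Contributions}
The answer is negative, and the cause is the sampling scheme. Put
\[
\kappa:=\frac{1+\beta}{1-\beta},\qquad \lambda:=\kappa\rho^2 .
\]
Our main result, Theorem~\ref{main}, is summarized in Table~\ref{tab}. Under random reshuffling, the largest safe $\rho$ has order $(\kappa N)^{-1/2}$. Below the lower threshold, the unmodified method converges at a polynomial rate, without boundedness or coercivity. Above the upper threshold, one fixed problem defeats every shuffled order. With the recommended constants, $N=5$ suffices for DoG and $N=2$ for LFM.

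\begin{table}[h]
\centering\small
\begin{tabular}{l|cc}\hline
Sampling & Converges on every problem if & Diverges on some problem if\\\hline
With replacement & $\lambda<1$ & $\lambda>1$\\
Random reshuffling & $\lambda<1/(2N-1)$ & $\lambda>4/N$\\
Cyclic order & never & $\lambda>0$\\\hline
\end{tabular}
\caption{Behavior of \eqref{LF} on convex Lipschitz sums that have a minimizer.}\label{tab}
\end{table}

The instability also appears in finite time. On a coercive piecewise linear problem, the iterates overshoot the solution by a factor $e^{\Omega(\lambda N)}$. For T-DoG the factor is $\exp(N^{1-o(1)})$, against a factor $3$ with replacement (Theorem~\ref{finite}). Theorem~\ref{general} extends the obstruction to other estimates of the distance.

Our construction uses two earlier ideas. Koren, Livni, Mansour and Sherman \cite{KLMS} record the samples already used in the iterate, in order to bias SGD without replacement. Suitable subgradients at a kink can make a single iterate much worse than its predecessors \cite{HLPR,PSPG}. We place one such iterate at every epoch boundary, and show that the distance rule amplifies the resulting bias without bound.

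\paragraph{Organization}
Section 2 contains the preliminaries. Section 3 states the main theorem, proves its convergence assertions, and settles sampling with replacement. Section 4 constructs the divergent shuffled runs. Section 5 applies the construction to tamed and more general rules, and Section 6 concludes.

\section{Preliminaries}

\subsection{Basic notations}
The norm is Euclidean, $\partial$ is the convex subdifferential, $[N]=\{1,\dots,N\}$, and $0^0=1$. For a nondecreasing sequence $A_K\ge0$, we write $X_K=o(A_K)+O(1)$ if $|X_K|-\delta A_K$ is bounded above for every $\delta>0$.

\subsection{Sampling schemes}
An order $(i_k)$ is \emph{shuffled} if each epoch $sN\le k<(s+1)N$ contains every index once. Under \emph{random reshuffling}, the epochs are independent uniform permutations. Under \emph{sampling with replacement}, the $i_k$ are independent and uniform on $[N]$.

Let $\F_k=\sigma(i_0,\dots,i_{k-1})$. A \emph{selection} assigns to each $k$ and $i$ an $\F_k$-measurable vector $g_{k,i}\in\partial f_i(x_k)$, and the method uses $g_k=g_{k,i_k}$. Thus any subgradient is allowed, but its choice cannot depend on future indices.

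\subsection{Two classical tools}

\begin{lem}[{\cite[Sections 12.13--12.14]{W}}]\label{mart}
Let $M_K$ be a martingale with bounded increments, and let $A_K$ be the sum of their conditional variances. Then $M_K=o(A_K)+O(1)$ almost surely.
\end{lem}

If $X_k\in[0,C]$ is $\F_{k+1}$-measurable, its conditional variance is at most $C\,\E[X_k|\F_k]$. Lemma~\ref{mart} therefore gives, almost surely,
\begin{equation}\label{levy}
\sum_{k<K}X_k=(1+o(1))\sum_{k<K}\E[X_k|\F_k]+O(1).
\end{equation}

We also use the Schauder--Tychonoff theorem: every continuous self-map of a nonempty compact convex subset of $\R^{\mathbb N}$, with the product topology, has a fixed point.

\section{Convergence Analysis}

\subsection{Basic assumptions and main result}

\begin{assumpt}\label{ass}
Each $f_i$ is convex and $L$-Lipschitz for some $L<\infty$, and $f$ attains its minimum $f^*$.
\end{assumpt}

We call such a sum a \emph{problem}. We measure the error by
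\[
\mathcal E_K:=\frac1K\sum_{k<K}\bigl(f(x_k)-f^*\bigr),
\]
which bounds the error of both the best iterate and the averaged iterate.

\begin{theo}\label{main}
Fix $N\ge2$ and the parameters of \eqref{LF}.
\begin{enumerate}
\item Let $\Gamma=\lambda$ under sampling with replacement, and $\Gamma=(2N-1)\lambda$ under random reshuffling. If $\Gamma<1$, then for every problem and every selection, almost surely,
\[
\mathcal E_K\le K^{-(1-\Gamma)/2+o(1)}.
\]
\item If $\lambda>1$, there are a problem on $\R^2$ and a selection for which $\mathcal E_K\to\infty$ almost surely under sampling with replacement.
\item If $\lambda>4/N$, there are a problem on $\R^{N+2}$, a selection and $c>0$ such that, for every shuffled order,
\begin{equation}\label{div}
f(x_k)-f^*\ge c\sqrt k\qquad\text{for all }k.
\end{equation}
\item For every $\lambda>0$, there are a problem on $\R^3$, a selection and $c>0$ such that \eqref{div} holds for every shuffled order whose epochs all begin with the index $1$. The cyclic order is one of these.
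\end{enumerate}
\end{theo}

Averaging the iterates does not help in parts 3 and 4 (Remark~\ref{avg}). For $\beta=0$, part 3 can be made independent of the selection (Remark~\ref{diff}).

\subsection{A balance identity}

In this subsection, $(g_k)$ is any sequence with $\norm{g_k}\le L$. Define
\[
\omega_k=\frac{2\rho}{r_k\sqrt{G_k}},\qquad \Lambda_K=\log\frac{r_K}{r_0}+\log\frac{G_K}{G_0},
\]
and let $\Rem_K$ denote any quantity that is $o(\Lambda_K)+O(1)$. Since $\Lambda_K$ is nondecreasing,
\begin{equation}\label{rem}
\sum_{k<K}\epsilon_k(\Lambda_{k+1}-\Lambda_k)=\Rem_K\qquad\text{whenever }\epsilon_k\to0 .
\end{equation}
With $b=\beta/(1-\beta)$ we have $\kappa=1+2b$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{gm}
g_k=(1+b)m_{k+1}-bm_k,\qquad \norm{g_k}^2\le\kappa\bigl((1+b)\norm{m_{k+1}}^2+b\norm{m_k}^2\bigr).
\end{equation}
The momenta are bounded, and either $G_k\to\infty$ or $m_k\to0$. In both cases
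\[
\bigl(\norm{m_k}+\norm{m_{k+1}}+\norm{g_k}\bigr)/\sqrt{G_k}\to0 .
\]
Moreover, $\norm{x_k}\le(1+\norm{x_0}/r_0)r_k$ and $r_{k+1}\le r_k+\eta_k\norm{m_{k+1}}$. Hence
\begin{equation}\label{slow}
\frac{G_{k+1}}{G_k}\to1,\qquad\frac{r_{k+1}}{r_k}\to1,\qquad \omega_k\norm{x_k}\bigl(\norm{m_k}+\norm{g_k}\bigr)\to0 .
\end{equation}

\begin{lem}\label{balance}
The iterates of \eqref{LF} satisfy
\begin{gather}
\sum_{k<K}\frac{\norm{m_{k+1}}^2}{G_k}=\log G_K+\Rem_K,\qquad \sum_{k<K}\frac{\norm{g_k}^2}{G_k}\le\kappa^2\log G_K+\Rem_K,\label{logs}\\
2\log r_K+\sum_{k<K}\omega_k\inner{g_k,x_k}=\lambda\log G_K+\Rem_K.\label{bal}
\end{gather}
\end{lem}

\begin{proof}
Both $\norm{m_{k+1}}^2/G_k$ and $\norm{m_{k+1}}^2/G_{k+1}$ equal $(1+o(1))\log(G_{k+1}/G_k)$. Together with \eqref{rem} and \eqref{gm}, this proves \eqref{logs}.

Let $B_k=\inner{m_k,x_k}$ and $\tilde\omega_k=2\eta_k/r_k^2$. The update gives
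\[
\inner{m_{k+1},x_k}=B_{k+1}+\eta_k\norm{m_{k+1}}^2=\frac{\norm{x_k}^2-\norm{x_{k+1}}^2}{2\eta_k}+\frac{\eta_k}2\norm{m_{k+1}}^2 .
\]
Inserting these two expressions in \eqref{gm}, we obtain
\begin{equation}\label{one}
\frac{\norm{x_{k+1}}^2-\norm{x_k}^2}{r_k^2}+\tilde\omega_k\inner{g_k,x_k}
=\lambda\frac{\norm{m_{k+1}}^2}{G_{k+\iota}}+b\,\tilde\omega_k(B_{k+1}-B_k).
\end{equation}
We sum over $k<K$ and treat the terms in turn.

Since $0\le\omega_k-\tilde\omega_k\le\omega_k(\Lambda_{k+1}-\Lambda_k)$, replacing $\tilde\omega_k$ by $\omega_k$ on the left costs $\Rem_K$, by \eqref{rem} and \eqref{slow}. The first term on the right sums to $\lambda\log G_K+\Rem_K$. For the last term,
\[
\sum_{k<K}\tilde\omega_k(B_{k+1}-B_k)=\tilde\omega_{K-1}B_K+\sum_{k=1}^{K-1}(\tilde\omega_{k-1}-\tilde\omega_k)B_k=\Rem_K,
\]
because $\tilde\omega_{k-1}B_k\to0$ and $0\le1-\tilde\omega_k/\tilde\omega_{k-1}\le\Lambda_{k+1}-\Lambda_{k-1}$. Finally,
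\begin{equation}\label{abel}
\sum_{k<K}\frac{\norm{x_{k+1}}^2-\norm{x_k}^2}{r_k^2}
=\frac{\norm{x_K}^2}{r_K^2}-\frac{\norm{x_0}^2}{r_0^2}+\sum_{k=1}^K\frac{\norm{x_k}^2}{r_k^2}\Bigl(\frac{r_k^2}{r_{k-1}^2}-1\Bigr).
\end{equation}
If $r_k$ is bounded, so is this expression. Suppose that $r_k\to\infty$. Every nonzero term of the last sum has $\norm{x_k-x_0}=r_k$, and so equals $(2+o(1))\log(r_k/r_{k-1})$. In both cases \eqref{abel} equals $2\log r_K+\Rem_K$.
\end{proof}

\subsection{Proof for Theorem \ref{main}, parts 1 and 2}

Translate the variable and subtract constants so that $0$ minimizes $f$ and $f_i(0)=0$ for all $i$. Then $f\ge0$ and $\inner{g_{k,i},x_k}\ge f_i(x_k)$. Put $s(k)=k$ under sampling with replacement, and $s(k)=N\lfloor k/N\rfloor$ under random reshuffling.

\begin{prop}\label{key}
Almost surely, for $K$ a multiple of $N$,
\[
2\log r_K+\sum_{k<K}\omega_{s(k)}f(x_{s(k)})\le\Gamma\log G_K+\Rem_K .
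\]
\end{prop}

\begin{proof}
\emph{With replacement.} The variables $\omega_k\inner{g_k-\E[g_k|\F_k],x_k}$ are bounded martingale differences. Their conditional variances are at most a constant times $\E[\norm{g_k}^2|\F_k]/G_k$. By \eqref{levy}, \eqref{logs} and Lemma~\ref{mart}, their sum is $\Rem_K$. Since $\inner{\E[g_k|\F_k],x_k}\ge f(x_k)$, the claim follows from \eqref{bal}.

\emph{Random reshuffling.} We have $0\le1-\omega_k/\omega_{s(k)}\le\Lambda_k-\Lambda_{s(k)}$. By \eqref{rem} and \eqref{slow}, we may replace $\omega_k$ by $\omega_{s(k)}$ in \eqref{bal}.

Let $U_k$ be the set of indices used after step $k$ in the same epoch. Consider the epoch that starts at time $s$, and follow each component from $x_s$ until it is used. Convexity gives
\begin{align*}
\sum_{k=s}^{s+N-1}f_{i_k}(x_k)
&=Nf(x_s)+\sum_{k=s}^{s+N-1}\sum_{i\in U_k}\bigl(f_i(x_{k+1})-f_i(x_k)\bigr)\\
&\ge Nf(x_s)-\sum_{k=s}^{s+N-1}\eta_k\norm{m_{k+1}}\sum_{i\in U_k}\norm{g_{k,i}}\\
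&\ge Nf(x_s)-\sum_{k=s}^{s+N-1}\frac{\eta_k}2\Bigl((N-1)\kappa\norm{m_{k+1}}^2+\frac{Y_k}\kappa\Bigr),
\end{align*}
where $Y_k=\sum_{i\in U_k}\norm{g_{k,i}}^2$.

The method does not observe the subgradients in $Y_k$, but each of them could have been sampled. Indeed, the set $U_k\cup\{i_k\}$ is $\F_k$-measurable, and $i_k$ is conditionally uniform on it. Therefore
\[
\E[Y_k|\F_k]=|U_k|\,\E[\norm{g_k}^2|\F_k]\le(N-1)\,\E[\norm{g_k}^2|\F_k].
\]
Two applications of \eqref{levy}, followed by \eqref{logs}, give
\[
\sum_{k<K}Y_k/G_k\le(N-1)\kappa^2\log G_K+\Rem_K .
\]
Since $\omega_{s(k)}\eta_k=(2+o(1))\rho^2/G_k$, we conclude that
\[
\sum_{k<K}\omega_{s(k)}\inner{g_k,x_k}\ge\sum_{k<K}\omega_{s(k)}f(x_{s(k)})-2(N-1)\lambda\log G_K+\Rem_K .
\]
Substituting this in \eqref{bal} proves the claim.
\end{proof}

\begin{proof}[Proof of part 1]
We have $f\ge0$ and $G_K\le\varepsilon_0+KL^2$. Proposition~\ref{key} first gives $r_K\le K^{\Gamma/2+o(1)}$. As $\omega_k$ is nonincreasing, it then gives
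\[
\sum_{k<K}f(x_{s(k)})\le O(\log K)/\omega_K\le K^{(1+\Gamma)/2+o(1)}.
\]
By the Cauchy--Schwarz inequality and \eqref{logs},
\[
\sum_{k<K}|f(x_k)-f(x_{s(k)})|\le NL\sum_{k<K}\eta_k\norm{m_{k+1}}=O\bigl(r_K\sqrt{K\log K}\bigr).
\]
Thus $K\mathcal E_K\le K^{(1+\Gamma)/2+o(1)}$ along multiples of $N$. The same holds for all $K$, since $K\mathcal E_K$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of part 2]
Choose $\delta>0$ with $\lambda(1-\delta^2\kappa^2)>1$. On $\R^2$, let $f_i(y,z)=\delta|y|+a_iz$, with $a_1=N-1$ and $a_i=-1$ for $i\ge2$. Then $f=\delta|y|$. Select subgradients whose $y$-component is $\pm\delta$. Since $\norm{g_k}\ge1$, \eqref{gm} gives $G_k\ge k/\kappa^2$.

The $z$-part of $\sum_{k<K}\omega_k\inner{g_k,x_k}$ is a martingale, and equals $\Rem_K$ as above. Identities \eqref{one} and \eqref{abel} also hold for the $y$-coordinate alone, whose momentum has size at most $\delta$. The $y$-part of the sum is therefore at most
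\[
\lambda\delta^2\sum_{k<K}G_k^{-1}+\Rem_K\le\lambda\delta^2\kappa^2\log K+\Rem_K .
\]
Now \eqref{bal} gives $2\log r_K\ge(\lambda(1-\delta^2\kappa^2)-o(1))\log K$, so $\eta_k\to\infty$.

By \eqref{gm}, one of $m_k$ and $m_{k+1}$ has a $y$-component of size at least $\delta/\kappa$. Hence $|y_{k-1}|+|y_k|+|y_{k+1}|\to\infty$, and $\mathcal E_K\to\infty$.
\end{proof}

\section{Divergence under Reshuffling}

We first build a run of the method on a single convex function $\varphi$, which decreases without bound along a coordinate $z$. We then hide $\varphi$ in a finite sum that has a minimizer. Two devices are needed.
\begin{itemize}
\item Inside an epoch, a block $\xi\in\R^N$ marks the component that was used first. This component is large at the marked point, and the others agree with $\varphi$. The method sees only the others.
\item At the start of an epoch, any component may be sampled, so $\varphi$ itself must be large. A coordinate $y$ therefore jumps up for exactly one iterate.
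\end{itemize}
The jump of $y$ contributes to $G_k$ in only two of the $N$ steps, while $z$ advances in all of them. This produces the factor $N$.

For use in Section 5, we allow the more general learning rates
\begin{equation}\label{rule}
\eta_k=\rho_k\mu_k/\sqrt{G_{k+\iota}} .
\end{equation}

\begin{assumpt}\label{assrule}
\begin{enumerate}
\item The sequence $\rho_k>0$ is nonincreasing, and $(k+1)\rho_k$ is nondecreasing.
\item The number $\mu_0>0$ is fixed. Each $\mu_k$ is a continuous function of $\norm{x_j-x_0}$ and $\norm{m_j}$ for $j\le k$, and of $\inner{g_j,x_j-x_0}$ for $j<k$. For all inputs, $0\le\mu_{k+1}-\mu_k\le\norm{x_{k+1}-x_k}$.
\end{enumerate}
\end{assumpt}

The scheme \eqref{LF} is the case $\rho_k=\rho$, $\mu_k=r_k$. From now on $x_0=0$.

\subsection{A model run}

Let $Q=2N/(1-\beta)$ and $\chi(t)=\max\{t,-Qt\}$. For the moment, fix positive numbers $\eta_k$ such that
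\begin{equation}\label{reg}
\frac{\eta_j}{2(k-j+1)}\le\eta_k\le2\eta_j\qquad(j\le k\le j+N).
\end{equation}
Consider a scalar coordinate with $t_0=p_0=0$ and $t_{k+1}=t_k-\eta_kp_{k+1}$. For $\alpha>0$ and $2\le l\le N$, a \emph{flight of slope $\alpha$ from time $s$ to time $s+l$} is the choice of momenta
\[
p_{s+j+1}=\alpha(1-A\beta^j)\quad(0\le j<l),\qquad A=\frac{\sum_{j<l}\eta_{s+j}}{\sum_{j<l}\beta^j\eta_{s+j}} .
\]
Its interior times are $s<k<s+l$. Different flights may share only endpoints. At steps that belong to no flight, we set $p_{k+1}=0$.

\begin{lem}\label{flight}
A coordinate that performs flights of slope $\alpha$ has the following properties.
\begin{enumerate}
\item At interior times, $t_k\ge\alpha(1-\beta)\eta_k/(4N^2)$. At all other times, $t_k=0$.
\item For all $k$, $|p_k|\le2N\alpha$ and $(p_{k+1}-\beta p_k)/(1-\beta)\in\alpha\,\partial\chi(t_k)$.
\item If $l=2$ and $\varrho=\eta_{s+1}/\eta_s$, then
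\[
p_{s+2}=\frac{\alpha(1-\beta)}{1+\beta\varrho},\qquad p_{s+1}=-\varrho\,p_{s+2},\qquad t_{s+1}=\eta_{s+1}p_{s+2}.
\]
In particular, $p_{s+2}\ge\alpha/(2\kappa)$, and both momenta have size at most $2\alpha/\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
The choice of $A$ makes the total displacement of a flight zero. Its denominator $S=\sum_{j<l}\beta^j\eta_{s+j}$ lies in $[\eta_s,2N\eta_s]$, and $1<A\le2N$. Moreover,
\begin{align*}
t_{s+1}&=\frac{\alpha\eta_s}S\sum_{j<l}(1-\beta^j)\eta_{s+j}\ge\frac{\alpha(1-\beta)\eta_{s+1}}{2N},\\
t_{s+l-1}&=\frac{\alpha\eta_{s+l-1}}S\sum_{j<l}(\beta^j-\beta^{l-1})\eta_{s+j}\ge\frac{\alpha(1-\beta)\eta_{s+l-1}}{2N}.
\end{align*}
The momenta are nondecreasing during a flight, so $t_k$ first rises and then falls. Its smallest interior value is thus one of these two, and \eqref{reg} gives the first claim.

The bound on $|p_k|$ follows from $A\le2N$. At interior times, $p_{k+1}-\beta p_k=(1-\beta)\alpha$. At other times, $p_k\in[0,\alpha]$ and $p_{k+1}\in[(1-2N)\alpha,0]$. The quotient in the second claim then lies in $[-Q\alpha,0]\subset\alpha\,\partial\chi(0)$.

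The third claim follows from $A=(1+\varrho)/(1+\beta\varrho)$ and $\varrho\le2$.
\end{proof}

Choose
\[
0<u\le\frac{\sqrt{\varepsilon_0}}{5N\max\{1,\rho_0\}},\qquad 0<\delta\le\frac12,\qquad a=\frac{\delta u}{N^2}.
\]
Let $w:\R\to\R$ be concave and $C^1$ with $0<w'\le u$, and fix $\sigma_k\in\{0,1\}$. Given a shuffled order, define the \emph{model run} $x_k=(y_k,\xi_k,z_k)\in\R\times\R^N\times\R$ as follows, always with $g_k=(m_{k+1}-\beta m_k)/(1-\beta)$.
\begin{itemize}
\item For each $s\ge1$, $y$ performs a flight of slope $\kappa u$ from $sN-1$ to $sN+1$.
\item For each $s\ge0$, coordinate $i_{sN}$ of $\xi$ performs a flight of slope $a$ from $sN$ to $(s+1)N$.
\item The $z$-component of $g_k$ is $-\sigma_kw'(z_k)$.
\end{itemize}
From now on, $t_k$ denotes the sum of the coordinates of $\xi_k$, of which at most one is nonzero. The numbers $y_k,t_k,z_k\ge0$, $\norm{m_k}$ and $\inner{g_k,x_k}$ do not depend on the order, and $z_k$ is nondecreasing. Lemma~\ref{flight} gives $\norm{m_k}\le3u$ and, for $k\ge1$,
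\begin{equation}\label{height}
y_k\ge\frac{u\eta_k}2\quad\text{if }N\mid k,\qquad t_k\ge\frac{a(1-\beta)\eta_k}{4N^2}\quad\text{if }N\nmid k .
\end{equation}
In each epoch, $y$ adds at most $8u^2$ to $G_k$, and $\xi$ adds at most $N(2Na)^2\le2\delta^2u^2$.

The flights depend on future learning rates, which in turn depend on the flights. The next proposition resolves this dependence.

\begin{prop}\label{fix}
Under Assumption~\ref{assrule}, there is one sequence $(\eta_k)$ satisfying \eqref{reg} for which the model run obeys \eqref{rule} in every shuffled order.
\end{prop}

\begin{proof}
Let $q_{-1}=\mu_0/\sqrt{\varepsilon_0}$ and $I(t)=[2^{-1/N}t,2^{1/N}t]$. The set $\mathcal Q$ of sequences with $q_k\in I(q_{k-1})$ for all $k\ge0$ is convex and compact. For $q\in\mathcal Q$, the numbers $\eta_k=\rho_kq_k$ satisfy \eqref{reg} and so define a model run.

Evaluate $\hat q_k=\mu_k/\sqrt{G_{k+\iota}}$ along this run. It does not depend on the order, and it is a continuous function of finitely many entries of $q$. Set $q'_{-1}=q_{-1}$, and let $q_k'$ be the point of $I(q'_{k-1})$ nearest to $\hat q_k$. The map $q\mapsto q'$ is a continuous self-map of $\mathcal Q$. Let $q$ be a fixed point.

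We show by induction that $q_k=\hat q_k$. For every $k$,
\[
1\le\sqrt{G_{k+1}/G_k}\le1+3u/\sqrt{\varepsilon_0}\le2^{1/N}.
\]
Hence $\hat q_0\in I(q_{-1})$ and $q_0=\hat q_0$. If $q_k=\hat q_k$, then
\[
1\le\frac{\mu_{k+1}}{\mu_k}\le1+\frac{\eta_k\norm{m_{k+1}}}{\mu_k}\le1+\frac{3u\rho_0}{\sqrt{\varepsilon_0}}\le2^{1/N}.
\]
It follows that $\hat q_{k+1}\in I(q_k)$, so $q_{k+1}=\hat q_{k+1}$.
\end{proof}

We use this sequence $(\eta_k)$ in the rest of the paper. Since it is deterministic, $g_k$ depends only on $i_0,\dots,i_k$. Whenever the $g_k$ are subgradients of the sampled components, they therefore come from a selection.

\subsection{Hiding the model run in a finite sum}

Take $\sigma_k\equiv1$. By Lemma~\ref{flight}, $g_k\in\partial\varphi(x_k)$ for the convex Lipschitz function
\[
\varphi(y,\xi,z)=\kappa u\,\chi(y)+a\sum_{j=1}^N\chi(\xi^{(j)})-w(z).
\]

\begin{lem}\label{hide}
Let $h$ be convex and Lipschitz, let $C_0,M\ge0$, and define
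\begin{equation}\label{fi}
f_i(x)=\max\Bigl\{\varphi(x)+C_0,\ h(x)+M\Bigl(N\xi^{(i)}-\sum_{j=1}^N\xi^{(j)}\Bigr)\Bigr\}.
\end{equation}
Then $f\ge\max\{\varphi+C_0,h\}$, with equality where $\xi=0$. In every shuffled order, $g_k\in\partial f_{i_k}(x_k)$ provided that
\begin{equation}\label{cond}
\varphi(x_k)+C_0+Mt_k\ge h(x_k).
\end{equation}
\end{lem}

\begin{proof}
The linear terms in \eqref{fi} sum to zero over $i$, which proves the first assertion.

Coordinate $i_k$ of $\xi_k$ always vanishes. At the start of an epoch, $\xi_k=0$. Later in the epoch, its only nonzero coordinate belongs to an index that has already been used. Thus \eqref{cond} says that the first branch of $f_{i_k}$ is active at $x_k$, and then $\partial\varphi(x_k)\subset\partial f_{i_k}(x_k)$.
\end{proof}

\subsection{Proof for Theorem \ref{main}, parts 3 and 4}

Let $\rho_k=\rho$ and $\mu_k=r_k$. Take $w(z)=2u(\sqrt{z+1}-1)$ for $z\ge0$, and $w(z)=uz$ for $z<0$. In this subsection, $c>0$ denotes constants that are independent of $k$ and of the order.

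\begin{lem}\label{grow}
If $\sigma_k=1$ whenever $N\nmid k$, then $z_k+1\ge ck$ and $\eta_k\ge c\max\{w(z_k),\sqrt k\}$.
\end{lem}

\begin{proof}
We have $r_k\ge\max\{r_0,z_k\}$ and $G_{k+1}\le\varepsilon_0+9u^2(k+1)$, so $\eta_k\ge c(z_k+1)/\sqrt{k+1}$. Also,
\[
z_{k+1}-z_k\ge(1-\beta)\sigma_k\eta_ku/\sqrt{z_k+1}.
\]
Hence $\sqrt{z_{k+1}+1}-\sqrt{z_k+1}\ge c\sigma_k/\sqrt{k+1}$. Summation gives $\sqrt{z_k+1}\ge c\sqrt{k+1}$. Therefore $\eta_k\ge c\sqrt{z_k+1}$, and both claims follow.
\end{proof}

\begin{proof}[Proof of part 3]
Take $\sigma_k\equiv1$, and choose $\delta$ so small that $(1-\delta)\lambda N>4(1+\delta^2)$. We first identify the constant in Lemma~\ref{grow}.

By \eqref{slow}, $\eta_{k+1}/\eta_k\to1$. By Lemma~\ref{flight}, the two momenta of a $y$-flight then tend to $u$ in size, and $y_k=(1+o(1))u\eta_k$ for $N\mid k$. The momentum of $z$ tends to zero because $z_k\to\infty$. Consequently,
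\[
G_k\le(1+o(1))\gamma k,\qquad \gamma:=2(1+\delta^2)u^2/N,
\]
and $\eta_k\ge(1-o(1))\rho z_k/\sqrt{\gamma k}$. Since $w'(z_k)$ is nonincreasing,
\[
z_{k+1}-z_k\ge(1-\beta^{k+1})\eta_kw'(z_k)\ge(1-o(1))\,\rho u\sqrt{z_k/(\gamma k)} .
\]
It follows that $\sqrt{z_{k+1}}-\sqrt{z_k}\ge(1-o(1))\rho u/(2\sqrt{\gamma k})$, and so $\sqrt{z_k}\ge(1-o(1))\rho u\sqrt{k/\gamma}$. Using $w(z_k)\le2u\sqrt{z_k}$, we obtain
\begin{equation}\label{ratio}
\liminf_{k\to\infty}\frac{\eta_k}{w(z_k)}\ge\frac{\rho^2}{2\gamma}=\frac{\rho^2N}{4(1+\delta^2)u^2}.
\end{equation}

Apply Lemma~\ref{hide} with $h=a(|y|+\sum_j|\xi^{(j)}|)$. Condition \eqref{cond} becomes
\[
(\kappa u-a)y_k+Mt_k+C_0\ge w(z_k).
\]
For large multiples $k$ of $N$, the first term alone suffices. Indeed, $\kappa u-a\ge(1-\delta)\kappa u$, and \eqref{ratio} gives
\[
\liminf_{N\mid k}\frac{(\kappa u-a)y_k}{w(z_k)}\ge\frac{(1-\delta)\lambda N}{4(1+\delta^2)}>1 .
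\]
For $N\nmid k$, the second term suffices when $M$ is large, by \eqref{height} and Lemma~\ref{grow}. A large $C_0$ covers the finitely many remaining times. The model run does not depend on $M$ or $C_0$, so it is a run of \eqref{LF} on \eqref{fi} in every shuffled order.

Finally, $f\ge h\ge0$, and $f(0,0,z)=0$ once $w(z)\ge C_0$. Thus $f^*=0$ is attained, and
\[
f(x_k)\ge a(y_k+t_k)\ge c\eta_k\ge c\sqrt k\qquad(k\ge1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 4]
Only the first coordinate of $\xi$ moves. Call it $t$ and discard the others. Take $\sigma_k=0$ for $N\mid k$, and $\sigma_k=1$ otherwise. With $h=\kappa u\chi(y)+a\chi(t)$, define
\[
f_1=h+(N-1)M|t|,\qquad f_i=h+\max\{1-w(z),-Mt\}\quad(i\ge2).
\]
Then $f\ge h\ge0$, and $f(0,0,z)=0$ once $w(z)\ge1$.

If $N\mid k$, then $i_k=1$, $t_k=0$ and $g_k\in\partial h(x_k)\subset\partial f_1(x_k)$. By \eqref{height} and Lemma~\ref{grow}, we can choose $M$ such that $Mt_k\ge w(z_k)$ for all $N\nmid k$. At these times the first branch of the maximum is active, so again $g_k\in\partial f_{i_k}(x_k)$. As before, $f(x_k)\ge h(x_k)\ge c\sqrt k$.
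\end{proof}

\begin{rmk}\label{avg}
In both examples, $h$ is linear on the nonnegative orthant, which contains all iterates. Every convex combination of iterates therefore satisfies
\[
f\Bigl(\sum_k\pi_kx_k\Bigr)-f^*\ge c\sum_k\pi_k\sqrt k .
\]
Part 4 also shows that shuffling once and then repeating the permutation can diverge with probability at least $1/N$, for any $\rho$.
\end{rmk}

\begin{rmk}\label{diff}
For $\beta=0$, the components in part 3 can be made differentiable wherever they are evaluated. In the definition of $f_i$, increase $C_0$ by one and replace $\varphi$ by the supremum of the planes $\varphi(x_k)+\inner{g_k,\cdot-x_k}$, taken over all times and all shuffled orders with $i_k=i$. This supremum is at most $\varphi$, so the minimum $0$ is still attained.

Since $\beta=0$, the triple $(k,i_k,x_k)$ determines $g_k$. At $x_k$, the planes from other times lie below $\varphi$ by a margin bounded away from zero, because $w$ is strictly concave on $[0,\infty)$ and $z_k$ is strictly increasing. The other planes from time $k$ mark a different index and lie below by $at_k>0$. Hence $f_{i_k}$ is affine near $x_k$, and DoG diverges for every selection.
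\end{rmk}

\section{Applications}

The examples of Section 4 have unbounded solution sets. We now show that coercivity and taming still allow exponentially large excursions. In this section, Assumption~\ref{assrule} holds with $\rho_0\le1$, the letters $c,C$ denote absolute positive constants, and
\[
L=\frac{\sqrt{\varepsilon_0}}4,\qquad D=\mu_0,\qquad T\ge\frac{CN^{11}}{(1-\beta)^4}.
\]
A problem is \emph{regular} if its components are piecewise linear and $L$-Lipschitz, and $f$ is coercive with a unique minimizer at distance $D$ from $x_0$.

Both results below use the model run with
\[
\sigma_k\equiv1,\quad \delta=\frac12,\quad u=\frac{(1-\beta)^2L}{9N^5},\quad w(z)=\theta z,\quad 0<\theta\le\kappa u\sqrt{N/T}.
\]
For $C$ large, $\theta\le u$ and
\begin{equation}\label{H}
G_{T+1}\le\varepsilon_0+8.5u^2(T/N+2)+\theta^2(T+1)\le H^2,\qquad H:=3u\sqrt{T/N}.
\end{equation}

\begin{lem}\label{regular}
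Suppose that $4\theta z_k\le\kappa u^2\eta_k$ for $k\le T$. Then, up to time $T$ and in every shuffled order, the model run is a run on one regular problem, and this problem satisfies $f-f^*\ge\theta|z-D|$.
\end{lem}

\begin{proof}
Use \eqref{fi} with $h=\theta|z|$, $C_0=2\theta D$ and $M=4\kappa uN^4/(1-\beta)$. The two branches have Lipschitz constants at most $Q(\kappa u+a\sqrt N)+\theta$ and $MN+\theta$. Both are at most $L$.

Lemma~\ref{hide} gives
\[
f\ge\max\{\varphi+2\theta D,\ \theta|z|\}\ge\theta D+\theta|z-D|.
\]
The middle expression is coercive. It equals $\theta D$ only at $(0,0,D)$, where it agrees with $f$. So the problem is regular.

By \eqref{height}, $\kappa uy_k+Mt_k\ge\kappa u^2\eta_k/2\ge2\theta z_k$ for $1\le k\le T$. This implies \eqref{cond}, which is trivial for $k=0$.
\end{proof}

\subsection{Exponential overshoot of DoG, LFM and tamed DoG}

\begin{theo}\label{finite}
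Let $\mu_k=r_k$. There are a regular problem on $\R^{N+2}$ and a selection such that, for every shuffled order and $T/2\le k\le T$,
\[
\norm{x_k-x_0}\ge\bigl(e^{c\kappa\rho_T^2N}-1\bigr)D,\qquad
f(x_k)-f^*\ge\frac{c(1-\beta)\rho_T}{N^5}\,\bigl(e^{c\kappa\rho_T^2N}-2\bigr)\frac{LD}{\sqrt T}.
\]
\end{theo}

\begin{proof}
Take $\theta=\kappa\rho_Tu^2/(4H)=\kappa\rho_Tu\sqrt{N/T}/12$. For $k\le T$, \eqref{H} gives $\eta_k\ge\rho_T\max\{D,z_k\}/H$, so Lemma~\ref{regular} applies.

We have $z_{k+1}-z_k=(1-\beta^{k+1})\theta\eta_k$, and $1-\beta^{k+1}\ge1/2$ for $k\ge T/4$. For $T/4\le k\le T$, it follows that
\[
\frac{z_{k+1}+D}{z_k+D}\ge1+\frac{\theta\rho_T}{4H}=1+\frac{\kappa\rho_T^2N}{144\,T}\ge\exp\Bigl(\frac{\kappa\rho_T^2N}{288\,T}\Bigr).
\]
At least $T/5$ such steps precede time $T/2$. Hence $z_k+D\ge D\exp(\kappa\rho_T^2N/1440)$ for $k\ge T/2$. Both bounds now follow from Lemma~\ref{regular}.
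\end{proof}

T-DoG \cite{IHC}, with gradient bound $L$ and failure probability $p$, is the case
\[
\beta=\iota=0,\qquad \varepsilon_0=16L^2,\qquad \rho_k^{-1}=64\,\bigl(1+\log(1+k)\bigr)\log\frac{60\log(6T)}p .
\]
Under sampling with replacement, it satisfies $r_T\le3D$ on every regular problem with probability at least $1-p$ \cite[Proposition 2]{IHC}. Fix $p$ and take $T=\lceil CN^{11}\rceil$. Theorem~\ref{finite} gives a regular problem on which, in every shuffled order,
\[
r_T\ge D\exp(N^{1-o(1)}),\qquad f(x_T)-f^*\ge LD\exp(N^{1-o(1)}).
\]

\subsection{Other estimates of the distance}

One might hope to avoid the overshoot by a better choice of $\mu_k$. Within Assumption~\ref{assrule}, the overshoot follows from adaptivity itself.

Let $\Psi$ be nondecreasing. We say that a rule \emph{adapts at cost $\Psi$} at horizon $T$ if the following holds. Whenever all components equal one convex $L$-Lipschitz function $F$, whose nearest minimizer is at distance $D'\ge D$ from $x_0$, every run satisfies
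\[
\min_{k\le T}F(x_k)-\min F\le\Psi(D'/D)\,\frac{D'\sqrt{G_T}}T .
\]
Bounds of this form, with $\Psi$ polylogarithmic in its argument and in $T$, are the usual goal of parameter-free methods \cite{CH,IHC}.

\begin{theo}\label{general}
Let $\rho_k$ be constant, and suppose that the rule \eqref{rule} adapts at cost $\Psi$ at horizon $T$. Then there are a regular problem, a selection and $B\ge1$ such that, for every shuffled order,
\[
\Psi(2B)\ge\frac{\sqrt{\kappa N}}{42},\qquad f(x_T)-f^*\ge\frac{c(1-\beta)^2}{N^5}\,(B-1)\,\frac{LD}{\sqrt T}.
\]
\end{theo}

\begin{proof}
Take $\theta=u\sqrt{\kappa/(48T)}$. Each completed $y$-flight adds at least $u^2/4$ to $G_j$, and $\varepsilon_0\ge u^2$. Hence $G_j\ge u^2(j+1)/(4N)$. Since $\mu_k$ is nondecreasing, \eqref{H} gives, for $k\le T$,
\[
z_k\le\theta\sum_{j<k}\eta_j\le\theta\eta_kH\sum_{j<T}G_j^{-1/2}\le\theta\eta_kH\,\frac{4\sqrt{NT}}u=12\,\theta T\eta_k .
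\]
Thus Lemma~\ref{regular} applies. It gives the second assertion with $B=\max\{1,z_T/D\}$.

Let $D'=2BD$ and $F=\max\{\varphi,-\theta D'\}$. This function is $L$-Lipschitz, and its minimizer nearest to the origin is $(0,0,D')$. For $k\le T$, we have $\varphi(x_k)\ge-\theta z_k\ge-\theta D'/2$. The model run is therefore also a run on $F$, with error at least $\theta D'/2$ throughout. The assumed guarantee yields
\[
\Psi(2B)\ge\frac{\theta T}{2H}\ge\frac{\sqrt{\kappa N}}{42}.\qedhere
\]
\end{proof}

For instance, let $\Psi(B)=(\log(BT))^q$ with $q$ fixed, and let $T$ be polynomial in $N$. Then the error under reshuffling is at least $LD\exp(\Omega(N^{1/(2q)}))$.

\section{Conclusion}

The stability of distance-based learning rates depends on how the data are sampled. On convex Lipschitz sums, the critical scaling constant is $\sqrt{(1-\beta)/(1+\beta)}$ with replacement. It is smaller by a factor of order $\sqrt N$ under random reshuffling, and it is zero in cyclic order. The boundedness assumption of \cite{HXLT} therefore cannot be removed for any scaling constant chosen independently of $N$. For convex Lipschitz sums under random reshuffling, convergence in average error needs no such assumption once $\lambda<1/(2N-1)$.

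We have located the critical $\lambda$ for random reshuffling only within a factor of $8$, and we have not treated $\lambda=1$ with replacement. The examples are worst-case constructions that depend on the parameters of the method, so they do not conflict with its reported practical performance. They also rely on learning rates that do not drop near the end of an epoch. Whether such a drop can restore a threshold independent of $N$ is not settled here.

\end{document}
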